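# The Efficiency of Real-Time Bidding When Advertisers' Values Are Not Comparable

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidding algorithm of Tunuguntla and Hoban (2021) lets each advertiser measure value in its own unit. This article asks how well impressions are allocated when every advertiser uses it. Because the values cannot be added, efficiency is measured by Pareto comparisons and by budget-weighted Nash welfare. Assume that values are bounded and i.i.d. across auctions, and that multipliers are kept in a positive interval. Up to an error that vanishes under suitable tuning, the market then attains $e^{-1/e}\approx69\%$ of the optimal Nash welfare, and no reallocation improves every advertiser by more than a factor of $4/3$. Neither guarantee requires convergence, and both constants are exact. With constant or warm-started step sizes, bids can cycle and cost every advertiser almost a quarter of its value, even when the equilibrium is unique and efficient. No per-impression auction that has equilibria and meets a mild regularity condition guarantees more than $e^{-1/e}$. First-price auctions with best-responding advertisers and possibly correlated values guarantee exactly $1-1/e\approx63\%$.

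**Keywords:** budget pacing, display advertising, Nash welfare, learning dynamics, auction design

---

Advertisers spend tens of billions of dollars a year in real-time auctions. They all pay in the same currency, but they score what they buy in different ways. A retailer counts purchases, a publisher counts visits, and a university counts applications. Often none of them knows what these outcomes are worth in dollars.

Tunuguntla and Hoban (2021; TH hereinafter) design a bidding algorithm for this situation. The advertiser divides an impression's value by a multiplier, which it adjusts until spending matches the budget. The multiplier acts as a private exchange rate, so any valuation metric will do. TH evaluate the algorithm for one advertiser and argue that its general adoption is a competitive equilibrium.

They do not ask whether such a market allocates impressions well, and two obstacles stand in the way of an answer. First, the usual efficiency measure for budgeted auctions, liquid welfare, requires values in dollars. Second, interacting algorithms need not reach an equilibrium, so properties of equilibria may say nothing about actual campaigns.

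In this article, I address both obstacles. I measure efficiency by Nash welfare, the budget-weighted geometric mean of campaign values, whose ranking of allocations does not depend on anyone's unit. A single inequality describes what the algorithm delivers, whether or not it converges. It implies a Nash welfare guarantee of $e^{-1/e}$, which is also the best guarantee available in equilibrium.

Failure to converge can nevertheless hurt everyone. Equilibria are Pareto efficient, but a cycle can leave all advertisers with about three quarters of their equilibrium values. The same inequality shows that no larger common loss is possible.

These results also bear on the choice of auction. Under mild conditions, no per-impression format guarantees more Nash welfare than second-price pacing. First-price auctions guarantee strictly less once advertisers best respond.

The next section reviews related work. I then define the market, state the guarantees, and compare auction formats. All proofs are in the Appendix.

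## Background and Related Literature

### Pacing Equilibria and Pacing Dynamics

Balseiro, Besbes, and Weintraub (2015) introduce the fluid equilibrium concept on which TH rely. In general markets, second-price pacing equilibria need not be unique (Conitzer et al. 2022) and are hard to compute (Chen, Kroer, and Kumar 2024). Convergence is known under monotonicity or dominance conditions on spending (Afiouni and Kroer 2026; Balseiro and Gur 2019). For return-on-spend bidders, Paes Leme et al. (2024) show that an odd ring of competitors can oscillate. I borrow that device.

The closest work on dynamics is Gaitonde et al. (2023), who prove that gradient-based pacing attains half of the optimal liquid welfare without convergence. The aim of bypassing convergence is theirs. Their benchmark compares each advertiser's value with its budget, so it is undefined for nonmonetary values. Fikioris et al. (2026) give a pacing rule under which advertisers win numbers of auctions roughly proportional to their budgets. That guarantee concerns how many impressions an advertiser wins rather than which ones.

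### Nash Welfare in Markets

Nash welfare originates with Nash (1950) and is maximized by the equilibria of linear Fisher markets (Eisenberg and Gale 1959). Gao, Peysakhovich, and Kroer (2021) approach this optimum with first-price pacing dynamics, in which the prescribed bids are generally not best responses.

The closest static result is due to Garg, Tao, and Végh (2025). They show that competitive equilibria with concave utilities attain $e^{-1/e}$ of the optimal Nash welfare, and that this is tight. Because pacing equilibria are competitive equilibria with demand capped at supply (Conitzer et al. 2022), the equilibrium case of my bound should be credited to them. The same constant appears in lower bounds of Brânzei, Gkatzelis, and Mehta (2017).

My contribution is to establish this constant without any equilibrium, to determine the exact Pareto cost of cycling, and to show that changing the auction cannot improve the constant.

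## Problem Setup and Bidding Algorithm

### Defining the Market

There are $m\ge2$ advertisers and $N$ auctions. Advertiser $i$ has budget $\rho_iN>0$, and money is scaled so that $\sum_i\rho_i=1$. Let $\rho_0=\min_i\rho_i$.

The value vectors $v_n=(v_{1n},\dots,v_{mn})\in[0,1]^m$ are i.i.d. across auctions, with $\mathbb E[v_i]>0$. Each coordinate is in its owner's unit. The distribution may have atoms and arbitrary correlation across advertisers.

A highest bidder wins auction $n$ and pays a price $p_n$ between the two highest bids. This covers second-price auctions, soft floors, and first-price auctions. Tie-breaking and pricing may depend on the past but not on the future. Let $x_{in}$ indicate that $i$ wins, let $c_{in}=x_{in}p_n$ be its cost, and let $V_i=\sum_nx_{in}v_{in}$ be its campaign value.

An *allocation rule* $x^*$ maps each value vector to winning probabilities that sum to at most one. It gives advertiser $i$ the value $u_i^*=\mathbb E[v_ix_i^*(v)]$ per auction, and it need not respect prices or budgets. Nash welfare and its optimum are

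$$W(u)=\prod_iu_i^{\rho_i},\qquad W^*=\sup_{x^*}W(u^*).$$

Changing an advertiser's unit multiplies $W$ and $W^*$ by the same factor.

A *pacing equilibrium* consists of multipliers $\lambda_i>0$ and a tie-breaking rule such that, with bids $v_i/\lambda_i$, each advertiser's expected second-price payment is $\rho_i$. Its allocation maximizes $\sum_iu_i/\lambda_i$ and is therefore Pareto efficient.

### The Algorithm

TH bid $v_n/\lambda_n$ and update the multiplier by

$$\lambda_{n+1}-\frac1n\sum_{k\le n}\lambda_k=-\frac1\mu\Big(\rho-\frac1n\sum_{k\le n}c_k\Big).$$

Multiplying by $n$ and differencing gives $\lambda_{n+1}=\lambda_n+(c_n-\rho)/(\mu n)$. This recursion can turn negative, so I add a projection. I also allow any deterministic, positive, nonincreasing step sizes $\eta_{in}$.

Fix a floor $f\in(0,1]$, and let $\Pi_i$ be the projection onto $[f,2/\rho_i]$. Starting anywhere in this interval, advertiser $i$ bids $v_{in}/\lambda_{in}$ and sets

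$$\lambda_{i,n+1}=\Pi_i\big[\lambda_{in}+\eta_{in}(c_{in}-\rho_i)\big].\tag{1}$$

It withdraws when its remaining budget falls below $1/f$, the largest possible price. Budgets therefore hold on every sample path.

For a failure probability $\delta\in(0,1)$, define

$$\Delta=\max_i\frac1N\Big[\frac1{\eta_{iN}}+\frac{1+\sum_{n\le N}\eta_{in}}{f^2}\Big],\qquad \xi=\sqrt{\frac{\ln((m+1)/\delta)}{2N}},$$

$$\varepsilon_N=f+\frac{4\Delta}{\rho_0^2}+\frac{2\xi}{f}.$$

With TH's step sizes and fixed parameters, $\varepsilon_N\to f+4\mu/\rho_0^2$. With $\mu=f=N^{-1/4}$, and with $\delta$ and the budget shares fixed, $\varepsilon_N=O(N^{-1/4}\log N)$.

## Analysis

I first establish a property of one advertiser's spending that holds on every sample path. I then combine these properties across advertisers and show that the resulting constants cannot be improved.

### Proving Balanced Spending

**Lemma 1.** Suppose $2\Delta<\rho_0^2$, and let $T=\lceil N(1-2\Delta/\rho_0^2)\rceil$. Every advertiser using Equation 1 bids in auctions $1,\dots,T$, and

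$$\sum_{n\le T}\lambda_{in}c_{in}\ \ge\ \rho_i\sum_{n\le T}\lambda_{in}-N\Big(f+\frac{2\Delta}{\rho_0^2}\Big).$$

A dollar spent at multiplier $\lambda$ buys at least $\lambda$ units of value. Lemma 1 says that the algorithm does not concentrate its spending in periods when this exchange rate is poor.

### Proving Welfare Bounds

Define the decreasing function

$$g(z)=\max_{0\le t\le1/2}(2t-t^2z)=\begin{cases}1-z/4,&0\le z\le2,\\ 1/z,&z\ge2.\end{cases}$$

**Theorem 1.** Suppose all advertisers use Equation 1. With probability at least $1-\delta$, for every allocation rule there are numbers $z_i\ge0$ with $\sum_i\rho_iz_i\le1$ such that

$$V_i/N\ \ge\ g(z_i)\,u_i^*-\varepsilon_N\qquad\text{for all }i.$$

Roughly, $z_i$ is the average price of the impressions that the rule assigns to $i$, divided by $i$'s budget. An advertiser falls far short of its benchmark only if those impressions were expensive. They cannot be expensive for everyone, because revenue cannot exceed the sum of the budgets.

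Let $\gamma_m=\min_{k\in\{1,\dots,m\}}(k/m)^{k/m}$. Then $\gamma_m\ge e^{-1/e}$ and $\gamma_m\to e^{-1/e}$.

**Corollary 1.** Write $\hat u_i=V_i/N+\varepsilon_N$. On the event of Theorem 1:

- (a) $W(\hat u)\ge e^{-1/e}W^*$. With equal budgets, $W(\hat u)\ge\gamma_mW^*$.
- (b) For every allocation rule, some advertiser has $\hat u_i\ge\frac34u_i^*$.
- (c) Every advertiser with $\rho_i\le1/2$ has $\hat u_i\ge\rho_i\mathbb E[v_i]$.

The same bounds hold without error at any pacing equilibrium. Part (c) says that such an advertiser does as well as it would by receiving its budget share of every impression.

**Theorem 2.** Fix $m$ and $\tau>0$. There is a finite family of second-price markets with equal budgets such that, for any $N$ and any parameters in Equation 1, one of them has $\mathbb E[W(V/N)]\le(\gamma_m+\tau)W^*$.

Thus part (a) is exact for every number of advertisers with equal budgets.

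### Establishing the Cost of Cycling

A stylized example shows where the factor $3/4$ comes from. Two advertisers have equal budgets, and two types of impression are equally likely. Each advertiser values its own type at 1 and the other type at a small $a>0$.

In one equilibrium, advertiser 1 has a very low multiplier. It obtains its own type almost for free and spends its budget tying for type 2, of which advertiser 2 keeps only the fraction $(1+a)/2$. A second equilibrium reverses the roles. Alternating between the two would give each advertiser about three quarters of the value of its own type.

In a longer ring, the algorithm produces this alternation by itself. Consider the step sizes

$$\eta_{in}=\frac1{\mu(N+\kappa n)},\qquad\kappa\in\{0,1\}.\tag{2}$$

They are constant when $\kappa=0$. When $\kappa=1$, they are TH's step sizes continued from an earlier campaign of the same length.

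**Theorem 3.** For every $\tau>0$ and either $\kappa$, there are a second-price market with equal budgets, parameters $f$ and $\mu$, and initial multipliers such that:

- (a) The market has a unique pacing equilibrium, which gives each of its $m$ advertisers the value $1/m$ per auction.
- (b) Under Equations 1 and 2, $\limsup_N\varepsilon_N\le\tau/m$ and, almost surely, $\limsup_NV_i/N\le(3/4+\tau)/m$ for every $i$.

Theorem 3 shows that Corollary 1(b) is exact. It also shows that advertisers need not receive their equilibrium values even when the equilibrium is unique.

## Comparison to Alternative Auctions

An *auction format* sells each impression separately. Each advertiser chooses an action or abstains, and the actions determine winning probabilities and nonnegative payments. An advertiser that abstains wins and pays nothing.

Call a format *regular* if, for each advertiser, the pairs of winning probability and expected payment available when all rivals abstain form a closed set that includes a certain win. This allows randomization, fixed reserve prices, all-pay rules, and unequal treatment of advertisers.

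A strategy maps an advertiser's own value to a random action. In an *equilibrium*, each strategy maximizes expected value subject to expected spending of at most the per-auction budget. The weights in $W$ remain the budget shares. The *common market* has budgets $1/m$, and its impressions are worth either 1 to everyone or 0 to everyone, with equal probability.

**Theorem 4.** Take a regular format for $m$ advertisers and any equilibrium of its common market. For every $\tau>0$, some market with budget shares within $\tau$ of $1/m$ has an equilibrium with $W\le(\gamma_m+\tau)W^*$. On impressions valued by more than one advertiser, this equilibrium prescribes the same play as the given one.

The last sentence matters because auctions can have implausible equilibria. In a second-price auction, for instance, one enormous bid can deter all rivals, and the guarantees above do not cover such play. Theorem 4 holds whichever equilibrium of the common market the designer selects. Its proof follows the indistinguishability approach that Caragiannis and Voudouris (2021) use for liquid welfare.

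**Theorem 5.** Every equilibrium of the first-price auction has $W\ge(1-1/e)W^*$. Equality holds at an equilibrium of a market with three advertisers, equal budgets, and correlated values.

This does not conflict with Theorem 1, because proportional bids are generally not best responses under first-price rules. The proof adapts a deviation of Syrgkanis and Tardos (2013), tuning it separately for each advertiser. The example is a symmetric, budgeted version of one in Syrgkanis (2014).

## Conclusion

A market can be judged efficient or wasteful even when its participants share no unit of value. When all advertisers use a projected and suitably tuned version of TH's algorithm, the market secures the same worst-case Nash welfare as it would in equilibrium. No regular auction with equilibria improves on that guarantee. Cycling can still harm every advertiser at once, by up to a quarter of campaign value.

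The analysis has several limits. Values are known to their owners and i.i.d. over time. The error term is additive and grows as the smallest budget share shrinks. Theorem 3 uses chosen initial multipliers and a floor that binds during the cycle, and it does not cover TH's step sizes from a cold start. Finally, all the constants describe worst cases, and the losses in actual exchanges remain to be measured.

## Appendix: Proofs

### Proof of Lemma 1

Drop the index $i$. In every auction in which the advertiser bids,

$$c_n-\rho\le(\lambda_{n+1}-\lambda_n)/\eta_n+\eta_n/f^2.\tag{A1}$$

This is immediate unless the upper projection acts. If it acts, then $\rho<c_n\le1/\lambda_n$, so $\lambda_n<1/\rho$ and hence $\eta_nc_n>1/\rho\ge1$. Then $c_n\le\eta_nc_n^2\le\eta_n/f^2$ and $\lambda_{n+1}\ge\lambda_n$, which gives (A1).

Because $1/\eta_n$ is nondecreasing, summation by parts gives $\sum_{n\le t}(\lambda_{n+1}-\lambda_n)/\eta_n\le2/(\rho\eta_N)$. If the advertiser has bid in the first $t\le T-1$ auctions, it follows that

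$$\sum_{n\le t}c_n+1/f\le\rho t+2N\Delta/\rho\le\rho N.$$

It therefore bids in auction $t+1$, and induction proves the first claim.

The second claim uses the usual gradient descent calculation (Zinkevich 2003). Projection does not increase the distance to $f$, and $|c_n-\rho|\le1/f$, so

$$(\lambda_n-f)(\rho-c_n)\le\frac{(\lambda_n-f)^2-(\lambda_{n+1}-f)^2}{2\eta_n}+\frac{\eta_n}{2f^2}.$$

Summed over $n\le T$, the right side is at most $2/(\rho^2\eta_N)+\sum_n\eta_n/(2f^2)\le2N\Delta/\rho^2$. Adding $f\sum_{n\le T}(\rho-c_n)\le fN$ completes the proof. ∎

### Proof of Theorem 1

**Lemma A.** Let $S,\lambda,P\ge0$, $\rho>0$, and $0\le u\le S+\lambda P$. For all $t\in[0,1/2]$,

$$S+\rho\lambda\ge u\,(2t-t^2P/\rho).$$

*Proof.* The case $S\ge u$ is clear. Otherwise, the AM–GM inequality gives

$$\rho\lambda+t^2uP/\rho\ge2t\sqrt{u\lambda P}\ge2t\sqrt{u(u-S)}\ge2t(u-S).$$

Add $S\ge2tS$. ∎

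If $2\Delta\ge\rho_0^2$, then $\varepsilon_N\ge1$ and the theorem is trivial. Otherwise take $T$ from Lemma 1. All sums over $n$ below run to $T$.

Put $s_{in}=(v_{in}-\lambda_{in}p_n)^+\in[0,1]$. The winner bids at least $p_n$, and every loser bids at most $p_n$. Hence

$$x_{in}v_{in}=s_{in}+\lambda_{in}c_{in}.\tag{A2}$$

Let $\mathbb E_n$ denote expectation given the history before auction $n$, and let $S_{in}=\mathbb E_ns_{in}$. Total payments are at most $N$. By the Azuma–Hoeffding inequality and a union bound over $m+1$ events, with probability at least $1-\delta$,

$$\sum_ns_{in}\ge\sum_nS_{in}-N\xi\ \text{ for all }i,\qquad\sum_n\mathbb E_np_n\le M:=N(1+\xi/f).\tag{A3}$$

This event does not involve any allocation rule.

Now fix a rule $x^*$. Set $P_{in}=\mathbb E_n[p_nx_i^*(v_n)]$ and $z_i=\sum_nP_{in}/(\rho_iM)$. By (A3), $\sum_i\rho_iz_i\le1$.

The definition of $s_{in}$ gives $v_{in}x_i^*(v_n)\le s_{in}+\lambda_{in}p_nx_i^*(v_n)$. The history determines $\lambda_{in}$ and is independent of $v_n$, so

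$$u_i^*\le S_{in}+\lambda_{in}P_{in}.$$

Apply Lemma A to each auction with $t=\min\{1/2,1/z_i\}$, and sum. This is permitted because the lemma holds for all $t$ simultaneously. Since $2t$, $t^2z_i$, and $u_i^*$ are each at most one,

$$\sum_n(S_{in}+\rho_i\lambda_{in})\ge u_i^*(2tT-t^2z_iM)\ge Ng(z_i)u_i^*-(N-T)-N\xi/f.$$

By (A2), (A3), and Lemma 1, $V_i$ is at least the left side minus $N(\xi+f+2\Delta/\rho_0^2)$. Because $N-T\le2N\Delta/\rho_0^2$, the total error is at most $N\varepsilon_N$. ∎

At a pacing equilibrium, the same quantities satisfy $u_i=S_i+\rho_i\lambda_i$ and $\sum_iP_i\le1$. Lemma A then gives $u_i\ge g(P_i/\rho_i)u_i^*$ directly.

### Proof of Corollary 1

(a) We have $-\ln g(z)\le z/e$ for all $z\ge0$. For $z\ge2$, this is the inequality $\ln z\le z/e$. On $[0,2]$, the function $-\ln g$ is convex and the inequality holds at both endpoints. Hence $\prod_ig(z_i)^{\rho_i}\ge e^{-1/e}$.

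For equal budgets, it suffices to bound the maximum of $-\sum_i\ln g(z_i)$ over $z\ge0$ with $\sum_iz_i=m$. By strict convexity on $[0,2]$, a maximizer has at most one coordinate in $(0,2)$. Call it $q$, with $q=0$ if there is none. Let $k\ge1$ be the number of coordinates that are at least 2. By AM–GM, the maximum is at most

$$F(q)=k\ln\frac{m-q}{k}-\ln\Big(1-\frac q4\Big).$$

Note that $F(0)=k\ln(m/k)\le-m\ln\gamma_m$, which settles the case $q=0$.

If $q>0$, then $m>2$. On $[0,2]$, the derivative $F'(s)$ has the sign of $m-4k+(k-1)s$, which is nondecreasing in $s$. Thus $F(q)\le\max\{F(0),F(2)\}$. By AM–GM again, $F(2)\le(k+1)\ln\frac m{k+1}\le-m\ln\gamma_m$.

(b) Some $z_i$ is at most 1, and $g(1)=3/4$.

(c) Use the rule that gives every impression to $i$. Then $z_i\le1/\rho_i$, and $g(1/\rho_i)=\rho_i$. ∎

### Proof of Theorem 2

Let $k$ attain $\gamma_m$, and let $a=\min\{1,\tau\}/m$. For each set $K$ of $k$ advertisers, define a market with uniform tie-breaking as follows.

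- With probability $1/2$, the impression is *common* and worth $a$ to everyone.
- With probability $1/(2m)$, it has type $j$. It is then worth 1 to $j$ if $j\notin K$, and all other values are zero.

Impressions that are not common have price zero. Costs, multipliers, withdrawals, and the winners of common impressions therefore have the same distribution for every $K$. Choose $K$ to contain the $k$ advertisers that win the fewest common impressions in expectation.

The members of $K$ have average expected value at most $a/(2m)$ per auction. Every other advertiser has at most $(1+ma)/(2m)$. An allocation rule can instead give $a/(2k)$ to each member of $K$ and $1/(2m)$ to everyone else. Concavity of $W$ and AM–GM yield

$$\mathbb E[W(V/N)]\le W(\mathbb EV/N)\le(k/m)^{k/m}(1+ma)W^*\le(\gamma_m+\tau)W^*.\qquad∎$$

### Proof of Theorem 3

*The market.* Let $m\ge11$ be odd, with indices taken modulo $m$. Choose $\beta\in(3/2,2)$, and set

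$$h=1/\beta,\qquad a=\beta f,\qquad r=\sqrt f.$$

Take $f$ small enough that $r<\min\{1/500,(2-\beta)/2\}$. Each impression has a uniformly random type $j$. It is worth 1 to advertiser $j$, $a$ to advertiser $j-1$, and zero to the others. For $k=0,\dots,m-1$, start advertiser $k$ at $h$ if $k$ is even and at $f$ if $k$ is odd.

*Step 1: the equilibrium.* Multiply supplies and budgets by $m$, so that each equals one. Only two advertisers can win a given type, so every price is at most 2.

Suppose $i$ wins a positive share of type $i+1$. Then $\lambda_i\le a\lambda_{i+1}$, and the price of that type is $1/\lambda_{i+1}\le2$. The price of type $i+2$ is therefore at most $2a<1$. To spend its budget, advertiser $i+2$ must win a positive share of type $i+3$. Because $m$ is odd, repeating this argument gives $\lambda_i\le a\lambda_{i+1}$ for every $i$, which is impossible.

Each advertiser thus wins all of its own type and pays $a/\lambda_{i-1}=1$. This forces $\lambda_i=a$ for all $i$, which is indeed an equilibrium. Part (a) follows.

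*Step 2: the fluid limit.* Ignore withdrawals until Step 5. Place auction $n$ at time $t_n=\frac1m\sum_{k<n}\eta_k$. As $N\to\infty$, the final time tends to $H=1/(\mu m)$ if $\kappa=0$, and to $H=(\ln2)/(\mu m)$ if $\kappa=1$.

By the strong law of large numbers and summation by parts, almost surely

$$\sum_{t_n\le t}\eta_n\mathbf 1\{\text{auction }n\text{ has type }i\}\to t$$

uniformly in $t$, for every $i$. Fix such a sample path. Let $Y_i(t)$ be the same sum restricted to auctions that $i$ wins.

The interpolated multipliers, the $Y_i$, and the cumulative projection corrections are uniformly Lipschitz. Every subsequence therefore has a further subsequence along which all of them converge uniformly. Prices are continuous in the multipliers, so any limit satisfies, almost everywhere,

$$\dot\lambda_i=y_ip_i+(1-y_{i+1})p_{i+1}-1+\ell_i,\qquad p_i=\min\{1/\lambda_i,\ a/\lambda_{i-1}\}.$$

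Here $y_i=\dot Y_i\in[0,1]$ equals 1 when $a\lambda_i<\lambda_{i-1}$ and 0 when $a\lambda_i>\lambda_{i-1}$. The correction $\ell_i$ can be positive only at the floor and negative only at the ceiling. The remaining steps apply to every such limit.

*Step 3: four facts.*

**(F1) All multipliers stay at or below 1.** If the largest multiplier $\lambda_i$ exceeds 1, then $y_{i+1}=1$ and $\dot\lambda_i\le1/\lambda_i-1<0$.

Call $i$ *passive* when $\lambda_i\ge r$. By (F1), a passive $i$ has $y_{i+1}=1$ and $p_{i+1}\le2r$.

**(F2) We always have $a\lambda_{i+1}\le\lambda_i$.** This holds initially. Wherever it fails, $y_{i+1}=0$ and $\lambda_{i+1}>h$, so $i+1$ is passive. Then $\dot\lambda_{i+1}=-1$, while $\dot\lambda_i\ge1/\lambda_{i+1}-1\ge0$. A violation can only shrink, so none arises. It follows that $p_i=a/\lambda_{i-1}\le\beta$ and $|\dot\lambda_i|\le3$.

**(F3) While $i-1$ is passive, $\lambda_i$ does not increase.** It suffices to consider times with $\lambda_i>f$. If $a\lambda_{i+1}<\lambda_i$, then $\dot\lambda_i\le2r-1<0$. If $a\lambda_{i+1}=\lambda_i$, then $i+1$ is passive, so $\dot\lambda_i+\dot\lambda_{i+1}\le2r+\beta-2<0$. Almost everywhere on this second set, $\dot\lambda_i=a\dot\lambda_{i+1}$, so both derivatives are negative.

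**(F4) While $\lambda_i=f$, the multiplier $\lambda_{i+1}$ rises at rate greater than $1/2$ until it reaches $h$, and then stays there with $y_{i+1}=h$.** By (F2), it cannot exceed $h$. Below $h$, we have $y_{i+1}=1$ and $p_{i+1}=\beta$, so it rises at rate at least $\beta-1$. At $h$, its equation reads $0=\beta y_{i+1}-1$. The rise takes less than $2h<4/3$ units of time.

*Step 4: the cycle.* Give advertiser $j+k$ the *offset* $k\in\{0,\dots,m-1\}$. Say that *stage $j$* begins in a state where:

- $|\lambda_j-h|\le12r$ and $\lambda_{j+2}=h$;
- advertisers with odd offsets are at the floor;
- advertisers with even offsets are passive.

Stage 0 begins at time zero. I show that stage $j$ leads to stage $j+2$.

As long as $j$ is passive, apply (F3) and (F4) alternately around the ring. Odd offsets stay at the floor, positive even offsets stay passive, and $\lambda_{j+2}$ stays at $h$. In particular, $j-1$ has the even offset $m-1$ and is passive. Hence $\dot\lambda_j\in[-1,2r-1]$, and $\lambda_j$ reaches $r$ after time $h+O(r)$. This time is at least $h-13r>4/9$.

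Consider the next $4r$ units of time, which complete the stage. The multiplier $\lambda_{j+2}$ stays within $12r$ of $h$, so $j+2$ remains passive. The same alternating argument therefore still applies to offsets $3,\dots,m-1$. Also, $\lambda_{j+1}\le f+12r<h$, so $y_{j+1}=1$. Thus $\lambda_j$ falls at rate at least $1/2$ and reaches the floor within time $2r$, where it stays by (F3). By (F4), $j+1$ is passive at the end of the interval.

All conditions for stage $j+2$ now hold, except possibly $\lambda_{j+4}=h$. To verify this, note that offsets fall by two at each stage. An advertiser's predecessor stays at the floor throughout any stage in which the advertiser's offset is even and at least 4. The advertiser enters this range either at time zero, already at $h$, or at offset $m-1$. Three stages last longer than $4/3$. By (F4), every advertiser with an even offset from 2 to $m-7$ is therefore at $h$ when a stage begins. This completes the induction.

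*Step 5: campaign values.* In a block of $m$ consecutive stages, each advertiser takes every offset once. It has $y_i=h$ throughout the $(m-9)/2$ stages with even offsets from 4 to $m-7$. Its value rate $y_i+a(1-y_{i+1})$ therefore averages at most

$$R=1-(1-h)\frac{m-9}{2m}+O(r)$$

over a block, where the implied constant is absolute.

Along the chosen subsequence, $mV_i/N$ converges to the integral of this rate against the probability density $\mu m\,e^{\kappa\mu mt}$ on $[0,H]$. A block lasts less than $m$. The density thus varies by a factor of at most $e^{\mu m^2}$ within a block, and the final incomplete block has mass at most $2\mu m^2$.

By Lemma 1, restoring withdrawals changes $V_i/N$ by at most $2m^2\Delta$, and $\limsup_N\Delta\le2\mu$. Hence $\limsup_NmV_i/N$ is at most $R$ plus a deterministic term that vanishes as $\mu\to0$. Also, $\limsup_N\varepsilon_N\le f+8\mu m^2$.

Choose $\beta$ close to 2, then $m$ large, then $f$ small, and finally $\mu$ small. This proves part (b). ∎

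### Proof of Theorem 4

The following fact is used here and in the next proof. Against fixed rival strategies, the achievable pairs of expected value and finite expected spending form a convex set containing $(0,0)$. Because the budget is positive, Lagrangian duality applies. A feasible strategy is a best response if and only if it maximizes value minus $\lambda$ times spending for some $\lambda\ge0$, with $\lambda=0$ if the budget is slack.

In the given equilibrium, let $\lambda_i$ be these multipliers, and let $x_i$ be $i$'s probability of winning a commonly valued impression. We may assume that everyone abstains at value zero. Indeed, an advertiser that spends there has $\lambda_i=0$, and abstaining preserves all optimality conditions. Let $k$ attain $\gamma_m$, and let $K$ contain the $k$ advertisers with the smallest $x_i$.

Take a large $L$. For each $i\notin K$, turn probability mass $1/L$ of the worthless impressions into impressions worth $L^2$ to $i$ alone. Units can be rescaled afterward to bring values into $[0,1]$.

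Let $C_i$ be the cost of a certain win when all rivals abstain. On its new impressions, let $i$ choose an action that maximizes $L^2x-\lambda_i\pi$, where $x$ is the winning probability and $\pi$ is the payment. Actions with $\pi>C_i$ are no better than the certain win. By closedness, a maximizer with $\pi\le C_i$ exists, and it has $x\ge1-\lambda_iC_i/L^2$. Increase $i$'s budget by $\pi/L$, and leave all other play unchanged.

Each strategy maximizes its Lagrangian at every value, and each budget has the same slack as before. The profile is therefore an equilibrium. As $L\to\infty$, the budget shares tend to $1/m$.

Compare it with the rule that splits the common impressions equally within $K$ and gives each other advertiser its new impressions. The ratio of equilibrium value to benchmark value is $kx_i$ for $i\in K$, and it tends to one for $i\notin K$. The average of $x_i$ over $K$ is at most $1/m$, so

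$$\limsup_{L\to\infty}\frac W{W^*}\le\prod_{i\in K}(kx_i)^{1/m}\le(k/m)^{k/m}.\qquad∎$$

### Proof of Theorem 5

*The guarantee.* Fix an equilibrium with values $u_i$ and multipliers $\lambda_i$. Let $S_i$ be $i$'s maximal Lagrangian payoff, so that $u_i=S_i+\lambda_i\rho_i$. Let $p$ be the winning bid, or zero if everyone abstains. For an allocation rule $x^*$, put $z_i=\mathbb E[px_i^*]/\rho_i$. Then $\sum_i\rho_iz_i\le\mathbb E[p]\le1$.

Let $G(z)=\int_0^1e^{-zs}\,ds$. I claim that $u_i\ge G(z_i)u_i^*$.

If $\lambda_i=0$, arbitrarily high bids show that $u_i=\mathbb E[v_i]\ge u_i^*$. Otherwise, take any $z>z_i$. Let $i$ deviate to the bid $\theta v_i/\lambda_i$, where $\theta$ has density $1/[z(1-\theta)]$ on $[0,1-e^{-z}]$. The deviation wins whenever it exceeds the equilibrium winning bid $p$, and a win yields the Lagrangian payoff $(1-\theta)v_i\ge0$. Averaged over $\theta$, the payoff is at least

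$$\frac1z\big[(1-e^{-z})v_i-\lambda_ip\big]^+\ \ge\ \frac{x_i^*}z\big[(1-e^{-z})v_i-\lambda_ip\big].$$

Taking expectations gives $zS_i+\lambda_i\rho_iz_i\ge(1-e^{-z})u_i^*$, and hence $u_i\ge G(z)u_i^*$. Letting $z\downarrow z_i$ proves the claim.

The function $G$ is decreasing, and it is log-convex by Hölder's inequality. Jensen's inequality gives $\prod_iG(z_i)^{\rho_i}\ge G(1)=1-1/e$.

*The example.* Each impression has an owner drawn uniformly from three advertisers. The owner values it at 1. The other two share a value $y$ with distribution function $1/[e(1-y)]$ on $[0,1-1/e]$. This distribution has an atom of mass $1/e$ at zero and mean $1-2/e$. Each budget is $(1-2/e)/3$, and ties are broken uniformly.

Let each advertiser bid zero at value 1, bid $y$ at any value $y\in(0,1-1/e]$, and abstain at value zero. Take $\lambda_i=1$. An owner's Lagrangian payoff is $1/e$ for every bid in $[0,1-1/e]$ and is smaller for higher bids. A nonowner with value $y>0$ faces a rival bid of $y$, so it cannot earn more than zero. Every budget is spent exactly, so the profile is an equilibrium.

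Each advertiser obtains $(1/e+1-2/e)/3=(1-1/e)/3$. Giving each impression to its owner yields $1/3$ each, so $W\le(1-1/e)W^*$. Together with the guarantee, this gives equality. ∎
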